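# The optimal number of conjugate gradient steps for basis preconditioning in inexact interior-point methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact interior-point methods often precondition the normal equations by a basis of the $m\times n$ constraint matrix. We ask how many conjugate gradient (CG) steps are needed when this basis is chosen as well as possible. For a fixed accuracy, the worst-case answer is $\Theta(\min\{m,\,n-m,\,(m(n-m))^{1/4}\})$. For $n=2m$ and accuracy $\epsilon$, it is $\Theta(\min\{n,\sqrt{n\log(1/\epsilon)}\})$. The two rules in current use, maximum weight and locally maximum volume, can need $n/2$ and $\Omega(n^{2/3})$ steps.

We also propose a deterministic method that attains the upper bound in an amortized sense. Whenever CG fails to converge in time, its residual vectors reveal a block exchange that greatly increases the volume of the basis. This gives bounds on the total number of CG steps, free of any condition number, for the inexact arc-search method of Iida and Yamashita and for a short-step method.

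## 1 Introduction

Interior-point methods (IPMs) for linear optimization problems (LOPs) spend most of their time on Newton systems. Inexact IPMs solve these systems approximately, usually by the conjugate gradient method (CG). Their cost therefore depends on both the number of outer iterations and the number of CG steps.

Iida and Yamashita [12] reduced the first number. Their inexact infeasible arc-search IPM (II-arc) needs $O(n^{1.5}L)$ iterations, where $n$ is the number of variables and $L$ is the input length. Its analysis uses the modified normal equation system (MNES) [15], that is, the normal equations preconditioned by a basis of the constraint matrix $A\in\mathbb R^{m\times n}$. The analysis allows any basis and does not count CG steps. Their experiments do not use MNES, because computing the basis proved costly and unreliable.

Two rules for choosing the basis have been studied. The first takes a *maximum weight basis* with respect to the diagonal scaling. Monteiro, O'Neal and Tsuchiya [17] bounded the resulting condition number by a quantity that depends only on $A$, but this quantity can be exponential in $L$.

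The second takes a *dominant basis*, one whose scaled volume cannot be increased by exchanging a single column. This idea goes back to Knuth [14] and Goreinov, Tyrtyshnikov and Zamarashkin [9]. It is used for least squares by Arioli and Duff [1], in the IPM solver of Schork and Gondzio [21], and for MNES by Sampourmahani et al. [20]. A dominant basis gives a condition number of at most $1+m(n-m)$. The trace argument of Spielman and Woo [22], based on [2], then gives $O((m(n-m))^{1/3})$ CG steps for a fixed accuracy.

These results leave open what the best basis can achieve. In this paper, we show that the correct exponent is $1/4$. Table 1 summarizes the case $n=2m$. To the best of our knowledge, neither the upper bound nor a lower bound valid for all bases was known.

**Table 1.** Worst-case number of CG steps on MNES for $n=2m$ and a fixed accuracy.

| Basis | Steps | Source |
|---|---|---|
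| maximum weight | $\Theta(n)$ | Proposition 5.2 |
| dominant | $\Theta(n^{2/3})$ | argument of [22], Proposition 5.2 |
| best possible | $\Theta(n^{1/2})$ | Theorem 5.1 |

A basis of globally maximum volume attains the optimal order, but such a basis is hard to compute. We therefore propose a method that changes the basis only when CG is slow. With this method, a short-step IPM needs $O(nL)$ CG steps and $O(nL)$ column replacements in total.

The principle that a slow iteration should improve the preconditioner is due to Dunagan and Harvey [5], and Vladu [24] applied it to IPMs. Their preconditioners are general matrices modified by rank-one terms, whereas ours must remain a set of columns of $A$. Determinants also appear in Kaporin's analysis of CG [13], and counting exchanges by the growth of the volume is standard for dominant bases. The new step is to turn a slow CG run into one large minor of the tableau.

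Section 2 recalls MNES and formulates the question. Section 3 describes the method, and Section 4 proves the upper bounds. Section 5 constructs the instances for the lower bounds and treats the existing rules. Section 6 gives concluding remarks, and the appendix covers the short-step method.

### 1.1 Notations

We put $p=n-m$ and $q=\min\{m,p\}$, so that $q^2\le mp$ and $qn\le 2mp$. The all-ones vector is $\mathbf 1$, Euler's number is $\mathrm e$, and $u\circ v$ is the Hadamard product. We write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. For a matrix $Y$, the submatrix with columns $J$ is $Y_J$, and that with rows $R$ and columns $J$ is $Y_{RJ}$. An empty determinant equals $1$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_G^2=v^\top Gv$, and $\operatorname{spec}H$ is the set of eigenvalues of $H$. All computations are in exact real arithmetic.

## 2 Preliminaries

We consider the primal-dual pair
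$$
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\}.
$$

**Assumption 2.1.** $\operatorname{rank}A=m<n$.

At a point with $(x,s)>0$, an IPM solves systems of the form
$$
A\Delta x=\xi_b,\qquad A^\top\Delta y+\Delta s=\xi_c,\qquad S\Delta x+X\Delta s=\xi. \tag{1}
$$
With $D=X^{1/2}S^{-1/2}$, the normal equations are
$$
M\Delta y=\rho,\qquad M=AD^2A^\top,\qquad \rho=\xi_b+AD^2\xi_c-AS^{-1}\xi. \tag{2}
$$

A *basis* is a set $B$ of $m$ indices such that $A_B$ is nonsingular, and $N$ denotes its complement. We define
$$
C_B=A_BD_B,\qquad \operatorname{vol}(B)=|\det C_B|,\qquad W=C_B^{-1}A_ND_N,
$$
where $D_B$ and $D_N$ are principal submatrices. The rows of the scaled tableau $W$ are indexed by $B$ and its columns by $N$. MNES is the system
$$
H_Bz=\hat\rho,\qquad H_B=C_B^{-1}MC_B^{-\top}=I+WW^\top,\qquad \hat\rho=C_B^{-1}\rho. \tag{3}
$$

Given an approximate solution $z$, let $v_B=D_B(H_Bz-\hat\rho)$ and $v_N=0$, and set
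$$
\Delta y=C_B^{-\top}z,\qquad \Delta s=\xi_c-A^\top\Delta y,\qquad \Delta x=S^{-1}\xi-D^2\Delta s-v. \tag{4}
$$
Then the first two equations of (1) hold exactly, and the third holds with $\xi-Sv$ in place of $\xi$ [12, 15].

We use two elementary facts. First, $DA^\top M^{-1}AD$ is an orthogonal projection. Hence, for every basis,
$$
\|\hat\rho\|_{H_B^{-1}}=\|\rho\|_{M^{-1}}\le\|g\|\qquad\text{whenever }\rho=ADg. \tag{5}
$$
Second, for $R\subseteq B$ and $J\subseteq N$ of equal size,
$$
\operatorname{vol}((B\setminus R)\cup J)=|\det W_{RJ}|\operatorname{vol}(B). \tag{6}
$$
In particular, $B$ is dominant if and only if all entries of $W$ lie in $[-1,1]$.

After $k$ steps from $z=0$, any Krylov subspace method for $Hz=\hat\rho$ has a residual $f(H)\hat\rho$, where $f$ is a polynomial with $\deg f\le k$ and $f(0)=1$. Let $\mathcal K(H,\epsilon)$ be the least $k$ such that every $\hat\rho$ admits such an $f$ with $\|f(H)\hat\rho\|\le\epsilon\|\hat\rho\|$. This number depends on $H$ only through $\operatorname{spec}H$, and it is monotone under inclusion of spectra. Our question is to determine
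$$
\mathcal K^*(m,n,\epsilon)=\max_{A,D}\ \min_B\ \mathcal K(H_B,\epsilon).
$$
Since $H_B$ has at most $q+1$ distinct eigenvalues, $\mathcal K^*\le q+1$.

## 3 The proposed method

We write $H=H_B$. CG starts from $z_0=0$ and $r_0=d_0=\hat\rho$, and computes
$$
a_i=\frac{\|r_i\|^2}{d_i^\top Hd_i},\quad z_{i+1}=z_i+a_id_i,\quad r_{i+1}=r_i-a_iHd_i,\quad d_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}d_i .
$$
The following facts are classical [11]. The residuals $r_i$ are orthogonal, and the directions $d_i$ are $H$-orthogonal. The iterate $z_i$ minimizes $\|\hat\rho-Hz\|_{H^{-1}}$ over the $i$th Krylov subspace. The errors $E_i=\|r_i\|_{H^{-1}}^2$ satisfy
$$
E_i-E_{i+1}=a_i\|r_i\|^2. \tag{7}
$$

Inexact IPMs test the Euclidean norm of the residual, so we apply residual smoothing [25]:
$$
\theta_i=\sum_{j=0}^i\|r_j\|^{-2},\qquad \bar z_i=\frac1{\theta_i}\sum_{j=0}^i\frac{z_j}{\|r_j\|^{2}},\qquad \|\hat\rho-H\bar z_i\|^2=\frac1{\theta_i}. \tag{8}
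$$
The last identity follows from orthogonality. If $r_i=0$, we set $\bar z_i=z_i$.

We also need a column selection procedure. For $Y\in\mathbb R^{j\times t}$ of rank $j$, the procedure $\mathrm{Select}(Y)$ first orthonormalizes the rows of $Y$. It then picks $j$ columns, each time taking one that is farthest from the span of those already picked. This is the pivoting rule of Businger and Golub [3], and it costs $O(tj^2)$ operations.

For $\epsilon\in(0,1)$, we set
$$
\ell=1+2\log(1/\epsilon),\qquad K=\left\lceil 3(mp)^{1/4}\sqrt\ell\,\right\rceil. \tag{9}
$$

**Algorithm 1** (CG with basis exchanges)

*Input:* $A$, $D$, $\rho$, a basis $B$, $\epsilon\in(0,1)$, and a tolerance $\tau\ge\epsilon\|\rho\|_{M^{-1}}$.

*Output:* a basis $B$ and a vector $z$ with $\|H_Bz-\hat\rho\|\le\tau$.

1. Run at most $K$ steps of CG on (3). If $\|H_B\bar z_i-\hat\rho\|\le\tau$ for some $i\le K$, return $B$ and $\bar z_i$.
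2. Set $Q=[\,r_0/\|r_0\|,\dots,r_{K-1}/\|r_{K-1}\|\,]$.
3. Apply $\mathrm{Select}$ to $[\,I_K\ \ Q^\top W\,]$. Let $J\subseteq N$ index the columns picked from the second block.
4. Set $R=\mathrm{Select}((W_J)^\top)\subseteq B$.
5. Replace $B$ by $(B\setminus R)\cup J$ and go to Step 1.

We call Steps 2–5 an *exchange*. It replaces at most $K$ columns, and it can occur only if $K\le q$, since CG terminates within $q+1$ steps.

An exchange needs at most $2K$ products with $W$ or $W^\top$, an update of $A_B^{-1}$ of rank at most $K$, and $O(nK^2)$ further operations. For dense data, this is $O(Kmn)$ operations, the same bound as for the CG run before it.

## 4 Theoretical proof

### 4.1 The number of CG steps and exchanges

The analysis rests on the following proposition.

**Proposition 4.1.** *Every exchange in Algorithm 1 is well defined and multiplies $\operatorname{vol}(B)$ by at least $2^K$.*

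We prove it after three lemmas. The first shows that an unsuccessful CG run produces a large determinant.

**Lemma 4.1.** *If Step 1 does not return, then $\det(Q^\top HQ)\ge(K/\ell)^{2K}$.*

*Proof.* Scale $\rho$ and $\tau$ so that $E_0=1$. Then $\tau\ge\epsilon$ by (5). The point $\bar z_i$ lies in the $i$th Krylov subspace and $H\succeq I$, so (8) gives
$$
E_i\le\|\hat\rho-H\bar z_i\|_{H^{-1}}^2\le 1/\theta_i .
$$
Put $w_i=\max\{1,\theta_i\}$ and $\theta_{-1}=0$. Then $w_0=1$ and $w_iE_i\le1$. Since Step 1 does not return, $w_{K-1}\le\epsilon^{-2}$.

By (7), $a_i=(E_i-E_{i+1})(\theta_i-\theta_{i-1})$. Therefore,
$$
2\sqrt{a_i}\le w_i(E_i-E_{i+1})+\frac{\theta_i-\theta_{i-1}}{w_i}.
$$
For the first term, summation by parts gives
$$
\sum_{i=0}^{K-1}w_i(E_i-E_{i+1})\le 1+\sum_{i=1}^{K-1}(w_i-w_{i-1})E_i\le1+\sum_{i=1}^{K-1}\Big(1-\frac{w_{i-1}}{w_i}\Big)\le1+\log w_{K-1}.
$$
For the second term,
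$$
\sum_{i=0}^{K-1}\frac{\theta_i-\theta_{i-1}}{w_i}\le\int_0^{\theta_{K-1}}\frac{dt}{\max\{1,t\}}\le1+\log w_{K-1}.
$$
Hence $\sum_{i<K}\sqrt{a_i}\le\ell$.

The matrices $[d_0,\dots,d_{K-1}]$ and $[r_0,\dots,r_{K-1}]$ differ by a unit triangular factor. Thus
$$
\det(Q^\top HQ)=\prod_{i<K}\frac{d_i^\top Hd_i}{\|r_i\|^2}=\prod_{i<K}\frac1{a_i}.
$$
The arithmetic-geometric mean inequality for the numbers $\sqrt{a_i}$ completes the proof. ∎

The next lemma is a standard property of the pivoting rule.

**Lemma 4.2.** *If $Y\in\mathbb R^{j\times t}$ has rank $j$, then $J=\mathrm{Select}(Y)$ satisfies $\det(Y_J)^2\ge\det(YY^\top)/\binom tj$.*

*Proof.* The ratio $\det(Y_J)^2/\det(YY^\top)$ is invariant under row operations, so we may assume $YY^\top=I$. After $i$ picks, the squared distances of the columns from the span of the picked ones sum to $j-i$. At least $i$ of these distances vanish, so the largest square is at least $(j-i)/(t-i)$. Multiplying over $i=0,\dots,j-1$ gives the claim. ∎

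**Lemma 4.3.** *Steps 3 and 4 are well defined, and*
$$
\det(W_{RJ})^2\ge\Big(\frac{K^2}{2\mathrm e^2mp}\Big)^K\det(Q^\top HQ).
$$

*Proof.* The matrix $Y=[\,I_K\ \ Q^\top W\,]$ satisfies $YY^\top=Q^\top HQ$. Up to sign, the determinant selected in Step 3 is a minor of $Q^\top W_J$ of order $|J|$. The Cauchy–Binet formula and Lemma 4.2 give
$$
\det(W_J^\top W_J)\ge\det(W_J^\top QQ^\top W_J)\ge\det(Q^\top HQ)\Big/\binom{K+p}{K}.
$$
In particular, $W_J$ has full column rank. A second use of Lemma 4.2 gives
$$
\det(W_{RJ})^2\ge\det(W_J^\top W_J)\Big/\binom m{|J|}.
$$
Since $|J|\le K\le q$, we have $\binom{K+p}K\le(2\mathrm ep/K)^K$ and $\binom m{|J|}\le\sum_{j\le K}\binom mj\le(\mathrm em/K)^K$. ∎

*Proof of Proposition 4.1.* By Lemmas 4.1 and 4.3 and by (9),
$$
\det(W_{RJ})^2\ge\Big(\frac{K^4}{2\mathrm e^2mp\,\ell^2}\Big)^K\ge\Big(\frac{81}{2\mathrm e^2}\Big)^K\ge4^K .
$$
The claim follows from (6). ∎

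To count the exchanges, we use the potential
$$
\Phi(B,D)=\log\frac{\max_{B'}\operatorname{vol}(B')}{\operatorname{vol}(B)}\ge0 .
$$

**Theorem 4.1.** *Let $\epsilon\in(0,1)$, and let $K$ be given by (9).*

*(i) Every basis with $\Phi(B,D)<K\log2$, in particular a basis of maximum volume, satisfies $\mathcal K(H_B,\epsilon)\le K$.*

*(ii) Suppose that Algorithm 1 is called $T$ times, with scalings $D^1,\dots,D^T$ and arbitrary right-hand sides. The first call starts from $\mathrm{Select}(AD^1)$, and each later call starts from the basis last returned. Put $\delta^k_j=\log(D^{k+1}_{jj}/D^k_{jj})$ and*
$$
\mathcal V=\frac1{\log 2}\Big(\sqrt{qn}+\sum_{k=1}^{T-1}\min\big\{\|\delta^k\|_1,\ \sqrt{2q}\,\|\delta^k\|\big\}\Big).
$$
*Then all calls together perform at most $TK+\mathcal V$ CG steps and replace at most $\mathcal V$ columns.*

*Proof.* (i) The tolerance $\tau=\epsilon\|\hat\rho\|$ is admissible because $H_B\succeq I$. By Proposition 4.1, an exchange would make $\Phi$ negative. Hence Step 1 returns for every right-hand side.

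(ii) Every basis satisfies $\operatorname{vol}(B')^2\le\det M$. By Lemma 4.2, the initial potential is therefore at most
$$
\tfrac12\log\tbinom nm\le\tfrac q2\log(\mathrm en/q)\le\sqrt{qn}.
$$
When $D^k$ changes to $D^{k+1}$, the quantity $\log(\operatorname{vol}(B')/\operatorname{vol}(B))$ changes by at most $\sum_{j\in B\triangle B'}|\delta_j^k|$. Since $|B\triangle B'|\le2q$, the potential increases by at most the $k$th term of the sum in $\mathcal V$.

Each exchange decreases the potential by at least $K\log2$, so there are at most $\mathcal V/K$ exchanges. Each accounts for $K$ CG steps and at most $K$ columns. In addition, each call has one successful run of at most $K$ steps. ∎

### 4.2 Application to the arc-search method

We use the assumption of [12], with the additional requirement that $\omega$ also bounds $c$.

**Assumption 4.1.** An optimal solution exists, and $\omega\ge\max\{1,\|c\|_\infty,\|(x^*,s^*)\|_\infty\}$ for every optimal solution $(x^*,y^*,s^*)$.

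II-arc has constants $\gamma_1,\eta,\sigma,\beta\in(0,1)$ with $(1-\gamma_1)\sigma>(1+\gamma_1)\eta$ and $\beta>\sigma+\eta$. In this subsection, $O(\cdot)$ may depend on them. Put $\mu_k=(x^k)^\top s^k/n$, $r_b^k=Ax^k-b$ and $r_c^k=A^\top y^k+s^k-c$.

The method starts from $\omega(\mathbf 1,0,\mathbf 1)$. Each iteration computes $(\dot x,\dot y,\dot s)$ and $(\ddot x,\ddot y,\ddot s)$ from (1) with the right-hand sides
$$
(r_b^k,\ r_c^k,\ x^k\circ s^k-\sigma\mu_k\mathbf 1)\qquad\text{and}\qquad(0,\ 0,\ -2\dot x\circ\dot s).
$$
Both systems are solved through (3) and (4) with the tolerance $\tau=\eta\sqrt{\mu_k/n}$. The update is $x^{k+1}=x^k-\dot x\sin\alpha_k+\ddot x(1-\cos\alpha_k)$, and likewise for $y$ and $s$. Here $\alpha_k\le\pi/2$ is the largest angle up to which the arc satisfies
$$
x_j^{k+1}s_j^{k+1}\ge\gamma_1\mu_{k+1}\ \ \text{for all }j,\qquad 1-\sin\alpha_k\le\frac{\mu_{k+1}}{\mu_k}\le1-(1-\beta)\sin\alpha_k. \tag{10}
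$$
The method stops when $\mu_k\le\zeta$ and $\|(r_b^k,r_c^k)\|\le\zeta$. We put
$$
\Lambda=\max\Big\{1,\ \log\frac{\max\{\mu_0,\|(r_b^0,r_c^0)\|\}}{\zeta}\Big\},\qquad \nu_k=\prod_{i<k}(1-\sin\alpha_i).
$$

**Lemma 4.4** ([12, Lemmas 4.2, 4.3, 4.5, 4.6 and Theorem 4.2]). *II-arc stops after $O(n^{1.5}\Lambda)$ iterations. At each iteration, $(r_b^k,r_c^k)=\nu_k(r_b^0,r_c^0)$ and*
$$
\nu_k\omega\|(x^k,s^k)\|_1=O(n\mu_k),\qquad \|(D^{-1}\dot x,D\dot s)\|=O(n\sqrt{\mu_k}),\qquad\|(D^{-1}\ddot x,D\ddot s)\|=O(n^2\sqrt{\mu_k}).
$$

The proofs in [12] use the basis only through the bound $\|Sv\|_\infty\le\eta\mu_k$, so each system may use its own basis. The constant in [12, Lemma 4.5] is written with Euclidean norms of $x^0-x^*$ and $s^0-s^*$. These can be replaced by infinity norms, which makes the constant independent of the data, because (10) gives
$$
\max\{\|Dw\|,\|D^{-1}w\|\}\le\frac{\|(x^k,s^k)\|_1\,\|w\|_\infty}{\sqrt{\gamma_1\mu_k}}\qquad\text{for all }w\in\mathbb R^n. \tag{11}
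$$

**Theorem 4.2.** *Let II-arc solve its systems by Algorithm 1 as in Theorem 4.1(ii), with $\epsilon=\epsilon_0n^{-5/2}$ for a sufficiently small constant $\epsilon_0>0$. Then it performs*
$$
O\big(n^{1.5}(mp)^{1/4}\sqrt{\log n}\ \Lambda\big)
$$
*CG steps and replaces $O(n^{1.75}\Lambda)$ columns in total.*

*Proof.* We first check that the tolerance is admissible. By (2), the two right-hand sides are $ADg_1$ and $ADg_2$ with
$$
\begin{aligned}
g_1&=\nu_kD^{-1}(x^0-x^*)+\nu_kD(s^0-c)-(XS)^{-1/2}(x^k\circ s^k-\sigma\mu_k\mathbf 1),\\
g_2&=2(XS)^{-1/2}(\dot x\circ\dot s).
\end{aligned}
$$
Lemma 4.4, (10) and (11) give $\|g_1\|=O(n\sqrt{\mu_k})$ and $\|g_2\|=O(n^2\sqrt{\mu_k})$. By (5), $\tau\ge\epsilon\|\rho\|_{M^{-1}}$ holds for small $\epsilon_0$. Thus $K=O((mp)^{1/4}\sqrt{\log n})$.

Next, we bound $\mathcal V$. Let $\bar k$ be the last index at which the stopping test fails. From (10), $\mu_{\bar k}\ge\nu_{\bar k}\mu_0$. Whichever part of the test fails, we obtain $\mu_{\bar k}\ge \mathrm e^{-\Lambda}\mu_0$. The upper bound in (10) then gives
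$$
\sum_{k<\bar k}\sin\alpha_k\le\frac{\Lambda}{1-\beta}. \tag{12}
$$

Put $u=X^{-1}\dot x$ and $w=X^{-1}\ddot x$, so that $\|u\|=O(n)$ and $\|w\|=O(n^2)$. We have $1-\cos\alpha_k\le\sin^2\alpha_k$, and $\log(1+t+t')\le t+\sqrt{t'}$ for $t,t'\ge0$. Together with Hölder's inequality, these give
$$
\sum_j\max\Big\{0,\log\frac{x_j^{k+1}}{x_j^k}\Big\}\le\sin\alpha_k\sum_j\big(|u_j|+|w_j|^{1/2}\big)\le\sin\alpha_k\big(\sqrt n\|u\|+n^{3/4}\|w\|^{1/2}\big).
$$
The same estimate holds for $s$. By (12), the increases of the $2n$ numbers $\log x_j^k$ and $\log s_j^k$ up to $\bar k$ sum to $O(n^{7/4}\Lambda)$. Their net change is
$$
\sum_j\log\frac{x_j^{\bar k}s_j^{\bar k}}{\mu_0}\ge-n\big(\Lambda+\log(1/\gamma_1)\big).
$$
The total variation is twice the sum of the increases minus the net change. Hence $\mathcal V=O(n^{7/4}\Lambda)$. Since $n\le2mp$, Theorem 4.1(ii) with $T=O(n^{1.5}\Lambda)$ proves the claim. ∎

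## 5 Worst-case instances

We now show that no choice of basis improves the exponent $1/4$, and that the existing rules do not attain it. Throughout this section, $D=I$ unless stated otherwise.

### 5.1 Interpolation bounds

For a finite set $Z\subset(0,\infty)$ and $\lambda\in Z$, we define
$$
L_Z(\lambda)=\prod_{\lambda'\in Z\setminus\{\lambda\}}\frac{\lambda'}{\lambda'-\lambda},\qquad \mathcal L(Z)=\sum_{\lambda\in Z}|L_Z(\lambda)|.
$$
Lagrange's formula gives $f(0)=\sum_{\lambda\in Z} L_Z(\lambda)f(\lambda)$ when $\deg f<|Z|$. The value $\mathcal L(Z)$ does not change when $Z$ is scaled. The next lemma is essentially due to Greenbaum [10].

**Lemma 5.1.** *Let $H$ be symmetric positive definite.*

*(i) If $Z\subseteq\operatorname{spec}H$ and $\mathcal L(Z)<1/\epsilon$, then $\mathcal K(H,\epsilon)\ge|Z|$.*

*(ii) If $|f(0)|\le G\max_{\operatorname{spec}H}|f|$ for all $f$ with $\deg f\le k$, then some $Z\subseteq\operatorname{spec}H$ has $|Z|=k+1$ and $\mathcal L(Z)\le G$.*

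*Proof.* (i) Take a unit vector $\hat\rho$ whose squared component in the eigenspace of $\lambda\in Z$ is $|L_Z(\lambda)|/\mathcal L(Z)$. If $f(0)=1$ and $\deg f<|Z|$, the Cauchy–Schwarz inequality gives
$$
1\le\sum_{\lambda\in Z}|L_Z(\lambda)||f(\lambda)|\le\mathcal L(Z)\|f(H)\hat\rho\|.
$$

(ii) Minimize $\sum|w_\lambda|$ over weights on $\operatorname{spec}H$ such that $\sum w_\lambda f(\lambda)=f(0)$ whenever $\deg f\le k$. By duality, the minimum is at most $G$. A basic optimal solution has at most $k+1$ nonzero weights. It cannot have fewer, since an admissible $f$ could then vanish on its support but not at $0$. The weights are therefore the Lagrange weights of their support. ∎

**Lemma 5.2.** *For an integer $u\ge1$, the set $Z_u=\{1+a^2: a=0,\dots,u\}$ satisfies*
$$
\sum_{\lambda\in Z_u}|L_{Z_u}(\lambda)|\,\mathrm e^{\lambda/(2u)}\le27 .
$$

*Proof.* We have $L_{Z_u}(1)\le\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<3.7$. For $a\ge1$,
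$$
|L_{Z_u}(1+a^2)|\le\frac{3.7}{a^2}\prod_{\substack{1\le j\le u\\ j\ne a}}\frac{j^2}{|j^2-a^2|}=\frac{7.4}{a^2}\,\frac{(u!)^2}{(u-a)!\,(u+a)!}=\frac{7.4}{a^2}\prod_{i=1}^a\Big(1-\frac a{u+i}\Big).
$$
The last product is at most $\mathrm e^{-a^2/(2u)}$. The sum is thus at most $3.7\,\mathrm e^{1/2}(1+\pi^2/3)<27$. ∎

### 5.2 A lower bound for all bases

The main task is to control exponentially many bases at once.

**Proposition 5.1.** *For integers $h\ge2k\ge2$, there is a matrix $A\in\mathbb R^{2h\times4h}$ of full row rank such that*
$$
|f(0)|\le500\,\mathrm e^{2k^2/h}\max_{\operatorname{spec}H_B}|f|
$$
*for every basis $B$ and every polynomial $f$ with $\deg f\le k$.*

The proof uses incomplete polynomials, that is, polynomials with a zero of high order at an endpoint. Let $\varpi$ be the probability measure $dt/(\pi\sqrt{t(1-t)})$ on $(0,1)$.

**Lemma 5.3.** *For $j\ge2k\ge2$, there is a polynomial $\psi_j$ of degree $j$ with leading coefficient $4^j$ that is divisible by $t^k$ and satisfies $\int\psi_j^2\,d\varpi\le2\mathrm e^{4k^2/j}$.*

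*Proof.* Let $P$ be the monic Jacobi polynomial of degree $j-k$ for the weight $t^{2k-1/2}(1-t)^{-1/2}$ on $(0,1)$, and set $\psi_j=4^jt^kP$. The norm formula for Jacobi polynomials [23, Chapter IV] and the duplication formula for $\Gamma$ give
$$
\int\psi_j^2\,d\varpi=\frac{16^j}{\pi}\,\frac{\Gamma(j-k+1)\Gamma(j-k+\frac12)\Gamma(j+k+\frac12)\Gamma(j+k)}{\Gamma(2j)\Gamma(2j+1)}=2\prod_{i=0}^{2k-1}\frac{2j+i}{2j-i}.
$$
The $i$th factor is at most $\mathrm e^{2i/j}$. ∎

*Proof of Proposition 5.1.* Let $A$ have independent standard Gaussian entries. Almost surely, every set of $2h$ columns is a basis. Fix one such set $B$, and put $\delta=\mathrm e^{-2k^2/h}/500$. Call $B$ *fast* if some $f$ with $\deg f\le k$ and $f(0)=1$ satisfies $|f|\le\delta$ on $\operatorname{spec}H_B$. There are fewer than $16^h$ sets $B$, so it suffices to show that $B$ is fast with probability at most $16^{-h}$.

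The eigenvalues $t_1,\dots,t_{2h}$ of $H_B^{-1}$ are those of $A_BA_B^\top(A_BA_B^\top+A_NA_N^\top)^{-1}$. The two summands are independent Wishart matrices of order $2h$ with $2h$ degrees of freedom. By [18, Theorems 3.3.1 and 3.3.4], the unordered eigenvalues have a density proportional to $\prod_{i<j}|t_i-t_j|$ with respect to $\varpi^{\otimes2h}$. All integrals below use products of $\varpi$.

Let $\phi_0=1$ and $\phi_j(t)=2\cos(j\arccos(2t-1))$ for $j\ge1$. These Chebyshev polynomials are orthogonal for $\varpi$ and have leading coefficients $4^j$. For $j\ge1$, they satisfy $|\phi_j|\le2$ and $\int\phi_j^2=2$. The density equals $|V|/\int|V|$, where
$$
V=\det[\phi_j(t_i)]_{1\le i\le 2h,\ 0\le j<2h}.
$$

We use Andréief's identity: for $d$ functions $g_j$, the integral of $\det[g_j(t_i)]^2$ is $d!$ times their Gram determinant. It gives $\int V^2=(2h)!\,2^{2h-1}$. Hadamard's inequality gives $|V|\le2^{2h-1}(2h)^h$. Therefore,
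$$
\int|V|\ge\frac{(2h)!}{(2h)^h}\ge\Big(\frac{2h}{\mathrm e^2}\Big)^h. \tag{13}
$$

Suppose now that $B$ is fast, with polynomial $f$. For $h\le j<2h$, the function $f(1/t)\psi_j(t)$ is a polynomial of degree $j$ with leading coefficient $4^j$. Hence it can replace $\phi_j$ without changing $V$. We have $|f(1/t_i)|\le\delta$ for all $i$. Laplace expansion along the last $h$ columns thus gives
$$
|V|\le\delta^h\sum_{|F|=h}\Big|\det[\phi_j(t_i)]_{i\notin F,\ j<h}\Big|\ \Big|\det[\psi_j(t_i)]_{i\in F,\ h\le j<2h}\Big| .
$$

The right-hand side does not depend on $f$, and the two factors in each term involve disjoint variables. By the Cauchy–Schwarz inequality, Andréief's identity and Lemma 5.3, its integral is at most
$$
\delta^h\,4^h\,\big(h!\,2^h\big)^{1/2}\big(h!\,2^h\mathrm e^{4k^2}\big)^{1/2}\le\Big(\frac{8h}{500}\Big)^h .
$$
Here we bounded each Gram determinant by the product of its diagonal entries. Dividing by (13), we find that $B$ is fast with probability at most $(4\mathrm e^2/500)^h<16^{-h}$. ∎

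We can now answer the question of Section 2.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that, for all $1\le m<n$ and $0<\epsilon\le10^{-3}$,*
$$
c_0\min\Big\{q,\ (mp)^{1/4}+\sqrt{q\log(1/\epsilon)}\Big\}\le\mathcal K^*(m,n,\epsilon)\le\min\Big\{q+1,\ \Big\lceil3(mp)^{1/4}\sqrt{1+2\log(1/\epsilon)}\,\Big\rceil\Big\}.
$$
*In particular, $\mathcal K^*=\Theta(\min\{q,(mp)^{1/4}\})$ for fixed $\epsilon$. If $q=\Theta(n)$, then $\mathcal K^*=\Theta(\min\{n,\sqrt{n\log(1/\epsilon)}\})$ uniformly in $\epsilon$.*

*Proof.* The upper bound follows from Theorem 4.1(i). For the lower bound, we use three operations on instances.

- *Direct sums.* A basis of a block diagonal matrix consists of bases of the blocks, and $H_B$ is block diagonal. Adding identity blocks and zero columns shows that $\mathcal K^*$ is nondecreasing in both $m$ and $p$.
- *Repetition.* Replacing $A$ by $[\pm A,\dots,\pm A]$, with $T$ copies, multiplies the spectra of the matrices $H_B$ by $T$.
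- *Duality.* If the rows of $A'$ form a basis of $\ker A$, then the bases of $A'$ are the complements of those of $A$, with tableaux $-W^\top$. For $m\le p$, we have $\operatorname{spec}(I+WW^\top)\subseteq\operatorname{spec}(I+W^\top W)$.

By duality, we may assume $m\le p$, so that $q=m$.

We first prove the bound that depends on $\epsilon$. Put
$$
h=\lfloor m/2\rfloor,\qquad k=\Big\lfloor\min\big\{h/2,\ \tfrac15\sqrt{h\log(1/\epsilon)}\big\}\Big\rfloor. \tag{14}
$$
If $k\ge1$, then $500\,\mathrm e^{2k^2/h}\le500\,\epsilon^{-0.08}<1/\epsilon$. Proposition 5.1 and Lemma 5.1 give $\mathcal K^*\ge k+1$, which also holds trivially for $k=0$. Hence $\mathcal K^*=\Omega(\min\{m,\sqrt{m\log(1/\epsilon)}\})$.

It remains to prove $\mathcal K^*=\Omega(\min\{m,(mp)^{1/4}\})$. We now put
$$
h=\lfloor m/4\rfloor,\qquad u=\min\big\{h,\lfloor\sqrt{p/(9m)}\rfloor\big\},\qquad k=\lfloor\sqrt{uh}/2\rfloor,\qquad T=4(1+u^2).
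$$
If $u<14$, then $m=O(1)$ or $p=O(m)$, and the first bound suffices. We therefore assume $u\ge14$.

Take the direct sum of the $T$-fold repetition of the matrix in Proposition 5.1 and of $u+1$ all-ones rows of lengths $1+a^2$, $a=0,\dots,u$. This matrix has $2h+u+1\le m$ rows and at most $4hT+u^3\le33hu^2\le p$ nonbasic columns.

Fix any basis. The all-ones rows contribute the eigenvalues $Z_u\subset[1,T/4]$. By Lemma 5.1(ii), the repeated block contributes a set $Z\subset[T,\infty)$ with
$$
|Z|=k+1,\qquad \mathcal L(Z)\le500\,\mathrm e^{u/2}\le \mathrm e^u/2 .
$$
Let $\Pi(t)=\prod_{\lambda\in Z}(1-t/\lambda)$. Partial fractions give $1/\Pi(t)=\sum_{\lambda\in Z}L_Z(\lambda)/(1-t/\lambda)$, so $1/\Pi(T/2)\le \mathrm e^u$. The function $-\log\Pi$ is convex on $[0,T/2]$ and vanishes at $0$. Thus
$$
1/\Pi(t)\le \mathrm e^{2ut/T}\le \mathrm e^{t/(2u)}\qquad(0\le t\le T/2).
$$

For $\lambda\in Z_u$, we have $L_{Z_u\cup Z}(\lambda)=L_{Z_u}(\lambda)/\Pi(\lambda)$. For $\lambda\in Z$, we have $|L_{Z_u\cup Z}(\lambda)|\le3^{-u-1}|L_Z(\lambda)|$. Lemma 5.2 now gives $\mathcal L(Z_u\cup Z)\le28$. By Lemma 5.1(i),
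$$
\mathcal K^*\ge k+1\ge\sqrt{uh}/2=\Omega(\min\{m,(mp)^{1/4}\}).\qquad∎
$$

The difficult right-hand sides occur already in the first iteration of II-arc.

**Corollary 5.1.** *For every sufficiently large $n$ divisible by $8$, there is a matrix $A\in\mathbb R^{(n/4)\times n}$ with the following property. For every basis $B$, there is an LOP with matrix $A$ that satisfies Assumption 4.1 with $\omega=1$, and on which the first MNES of II-arc needs $\Omega(\sqrt{n\log n})$ steps of any Krylov subspace method started from zero.*

*Proof.* Let $m=n/4$ and $\epsilon=4/\sqrt n$. Let $A_0$ be the matrix of Proposition 5.1 with the parameters (14). Then $A=[A_0,-A_0]$ satisfies $\mathcal K(H_B,\epsilon)=\Omega(\sqrt{n\log n})$ for every $B$.

Take $b=0$ and $c=\frac12\mathbf 1-(w,-w)$, where $w$ lies in the row space of $A_0$ and $\|w\|_\infty=1/4$. The only primal optimal solution is $0$, and every dual feasible $s$ satisfies $s_j+s_{j+n/2}=1$. Hence $\omega=1$ is admissible.

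At the initial point, $D=I$ and $\mu_0=1$. Since $A\mathbf 1=0$, (2) gives $\rho=2A_0w$. We can therefore choose $w$ so that $\hat\rho$ has a worst direction for $H_B$. Finally, $\|\hat\rho\|\ge\|\rho\|_{M^{-1}}=\sqrt2\|w\|\ge1/4$, so the tolerance $\eta/\sqrt n$ is at most $\epsilon\|\hat\rho\|$. ∎

This matches the number $K=O(\sqrt{n\log n})$ used per system in Theorem 4.2.

### 5.3 Comparison with existing rules

**Proposition 5.2.** *Let $n=2m\ge40$ and $\epsilon\le1/28$.*

*(i) There is an instance whose maximum weight basis has $\mathcal K(H_B,\epsilon)=m$.*

*(ii) There is an instance with a dominant basis such that $\mathcal K(H_B,\epsilon)\ge(m/20)^{2/3}$.*

*Proof.* By Lemmas 5.1(i) and 5.2, a matrix with spectrum $Z_u$ needs $u+1$ steps.

(i) Take $W=\operatorname{diag}(0,1,\dots,m-1)$, $A=[I,2W]$ and $D=\operatorname{diag}(I,I/2)$. The first $m$ columns have the largest weights $D_{jj}$, and they give $\operatorname{spec}H_B=Z_{m-1}$.

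(ii) The Rudin–Shapiro signs $\varepsilon_a=\pm1$ satisfy $|\sum_{a=1}^j\varepsilon_az^a|\le5\sqrt j$ for all $j$ and all complex $z$ with $|z|=1$ [19, Theorem I]. Summation by parts gives $|\sum_{a=1}^ua\varepsilon_az^a|\le10u^{3/2}$. Put $u=\lfloor(m/20)^{2/3}\rfloor$ and $A=[I,W]$ with
$$
W_{ij}=\frac2m\sum_{a=1}^ua\,\varepsilon_a\cos\frac{2\pi a(i-j)}m .
$$
Then $|W_{ij}|\le20u^{3/2}/m\le1$, so the first $m$ columns form a dominant basis. Since $u<m/2$, the symmetric circulant matrix $W$ has the eigenvalues $0$ and $a\varepsilon_a$ for $a=1,\dots,u$. Hence $\operatorname{spec}H_B=Z_u$. ∎

A method that accepts only single exchanges increasing the volume cannot leave the basis in (ii). This is the reason for the block exchanges in Algorithm 1.

## 6 Conclusion

We determined the worst-case number of CG steps on MNES under the best basis, up to a constant factor, when the accuracy is fixed or when $m$ and $n-m$ are comparable. We also showed that CG itself supplies the exchanges needed to reach this order along the iterations of an IPM.

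Three questions remain.

- If $m$ and $n-m$ have different orders and $\epsilon\to0$, the bounds of Theorem 5.1 can differ by a factor of order at most $\sqrt{\log(1/\epsilon)}$.
- The lower bounds concern a basis that is fixed before the right-hand side is given, as in both existing rules. They do not exclude a further gain from adapting the basis to one right-hand side.
- We have not run numerical experiments. The behavior of Algorithm 1 in floating-point arithmetic and with sparse factorizations is still to be examined.

## A Appendix: a short-step method

We apply Algorithm 1 to an inexact feasible short-step IPM. The outer analysis is standard (see [6, 16]), and we include it to fix the constants.

Here $\mu$ is a target parameter. The iterates are strictly feasible and satisfy
$$
\|x\circ s-\mu\mathbf 1\|\le\mu/5. \tag{15}
$$
An iteration sets $\mu^+=(1-\frac1{10\sqrt n})\mu$ and solves (1) with $\xi_b=0$, $\xi_c=0$ and $\xi=x\circ s-\mu^+\mathbf 1$. It uses Algorithm 1 with $\tau=\sqrt\mu/20$ and $\epsilon=1/7$, and then subtracts the direction (4) from the iterate. The bases are passed on as in Theorem 4.1(ii).

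**Theorem A.1.** *Let the initial point be strictly feasible and satisfy (15) with $\mu=\mu_0$. Put $\Lambda=\max\{1,\log(\mu_0/\zeta)\}$. The method reaches $x^\top s/n\le\zeta$ with $O(\sqrt n\,(mp)^{1/4}\Lambda)$ CG steps and $O(\sqrt{mp}\,\Lambda)$ column replacements. Both numbers are $O(n\Lambda)$.*

*Proof.* From (15), $0.8\mu\le x_js_j\le1.2\mu$ and $\|\xi\|\le0.3\mu$. By (5),
$$
\|\rho\|_{M^{-1}}\le\|(XS)^{-1/2}\xi\|\le0.34\sqrt\mu,
$$
so the tolerance is admissible. Moreover, $\|Sv\|\le\sqrt{1.2\mu}\,\tau\le0.055\mu$. Since $\Delta x^\top\Delta s=0$,
$$
\|D^{-1}\Delta x\|^2+\|D\Delta s\|^2=\|(XS)^{-1/2}(\xi-Sv)\|^2\le0.16\mu .
$$
This gives $\|\Delta x\circ\Delta s\|\le0.08\mu$ and $\|X^{-1}\Delta x\|^2+\|S^{-1}\Delta s\|^2\le0.2$. The new point is therefore strictly feasible, and
$$
\|x^+\circ s^+-\mu^+\mathbf 1\|=\|Sv+\Delta x\circ\Delta s\|\le0.135\mu\le\mu^+/5 .
$$
Thus $T=O(\sqrt n\Lambda)$ iterations suffice.

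Since $|\log(1-t)|\le2|t|$ for $|t|\le1/2$, we also have $\|\delta^k\|\le\|X^{-1}\Delta x\|+\|S^{-1}\Delta s\|\le1$. Hence $\mathcal V=O(\sqrt{qn}\,\Lambda)$. Theorem 4.1(ii), together with $q^2\le mp$ and $qn\le2mp$, completes the proof. ∎

For dense data, the total work is $O(n^3\Lambda)$. Basis-preconditioned CG thus reaches the classical operation count of Gonzaga [7] and Vaidya [8]. Methods based on fast matrix multiplication [4] remain asymptotically faster.

## References

1. M. Arioli and I. S. Duff. Preconditioning linear least-squares problems by identifying a basis matrix. *SIAM J. Sci. Comput.* 37, 2015.
2. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.
3. P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.* 7, 1965.
4. M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM* 68, 2021.
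5. J. Dunagan and N. J. A. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. *STOC*, 2007.
6. J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. *SIAM J. Optim.* 23, 2013.
7. C. C. Gonzaga. An algorithm for solving linear programming problems in $O(n^3L)$ operations. In *Progress in Mathematical Programming*, Springer, 1989.
8. P. M. Vaidya. An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. *Math. Program.* 47, 1990.
9. S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261, 1997.
10. A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33, 1979.
11. M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.
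12. E. Iida and M. Yamashita. An inexact infeasible arc-search interior-point method for linear optimization problems. arXiv:2403.18155, version dated January 2026.
13. I. E. Kaporin. New convergence results and preconditioning strategies for the conjugate gradient method. *Numer. Linear Algebra Appl.* 1, 1994.
14. D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra* 17, 1985.
15. M. Mohammadisiahroudi, R. Fakhimi, and T. Terlaky. Efficient use of quantum linear system algorithms in inexact infeasible IPMs for linear optimization. *J. Optim. Theory Appl.* 202, 2024.
16. M. Mohammadisiahroudi, Z. Wu, B. Augustino, A. Carr, and T. Terlaky. Improvements to quantum interior point method for linear optimization. arXiv:2310.07574.
17. R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. *SIAM J. Optim.* 15, 2004.
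18. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
19. W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* 10, 1959.
20. P. Sampourmahani, A. Joshi, A. Harkness, M. Mohammadisiahroudi, T. Koyama, and T. Terlaky. Toward practical quantum interior point methods: numerical techniques and applications to metabolic networks. arXiv:2612.00840.
21. L. Schork and J. Gondzio. Implementation of an interior point method with basis preconditioning. *Math. Program. Comput.* 12, 2020.
22. D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.
23. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.
24. A. Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550.
25. L. Zhou and H. F. Walker. Residual smoothing techniques for iterative methods. *SIAM J. Sci. Comput.* 15, 1994.
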